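# Minimax Rates for Blind Separation When the Activity Levels Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the variance-dependent model of blind source separation, each source is an i.i.d. normalized signal multiplied by an unknown activity level. Kawanabe and Müller (2005) conjectured that separation is governed by the normalized signals rather than by the coarse amplitudes. We examine this conjecture with all activity levels treated as free positive parameters. The loss is the crosstalk, that is, the share of output power due to the wrong sources, averaged over the $T$ samples. The number of sources is fixed, and the normalized signals have unit variance and even, bounded densities.

Suppose that at most one normalized signal is Gaussian, and that the activity levels change in each step by a factor close enough to one, with a tolerance depending on the signal laws. Then an explicit estimator has risk $O(1/T)$, uniformly in the activity levels. For unimodal densities with finite Fisher information, this order cannot be improved for any activity sequence, even a known one.

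For such unimodal densities and unrestricted activity levels, we prove a dichotomy. The minimax risk either stays bounded away from zero or has exact order $T^{-3/4}$. Gaussian scale mixtures in this class, with at most one Gaussian, belong to the second case, and one estimator attains the rate without knowing their laws.

**Keywords:** blind source separation, variance dependencies, incidental parameters, minimax rates, Gaussian scale mixtures

## 1. Introduction

Blind source separation (BSS) aims to recover $n$ signals $s(t)$ from mixtures $x(t)=As(t)$ with an unknown matrix $A$. For independent sources this is possible if at most one of them is Gaussian (Comon, 1994). Natural signals, however, tend to become loud and quiet together. Hyvärinen and Hurri (2004) modelled this by writing $s_j(t)=v_j(t)z_j(t)$, with independent normalized signals $z_j$ and activity levels $v_j$ whose dependence is unspecified.

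Kawanabe and Müller (2005) carried the estimating functions of Amari and Cardoso (1997) over to this model and found that many algorithms remain locally consistent. They ended with the conjecture that separation is decided by the fine statistical structure of the signals rather than by their coarse amplitudes. Their theorems do not establish this, because the moment and non-singularity conditions involve the activity levels, and so does the asymptotic variance.

Other guarantees also restrict the amplitudes. Hyvärinen and Hurri (2004) need a rank condition on the lagged covariances of the squared sources. Methods based on nonstationarity need sufficiently different variance profiles (Pham and Cardoso, 2001; Bachoc et al., 2022). Recent multi-domain results use diversity between domains (Bi et al., 2026; Xu et al., 2026). Mesters and Zwiernik (2024) and Ribot et al. (2025) allow very general dependence, but require a moment or cumulant tensor to be generic. We know of no error bound that is uniform in the activity levels.

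We therefore regard the $nT$ activity levels as incidental parameters in the sense of Neyman and Scott (1948), and ask for the worst-case error. We assume neither stationarity, nor diversity, nor bounds on their size. For the symmetric signal laws specified in Section 2, the answer has two parts.

For slowly varying activity levels the conjecture holds in a quantitative form. Comon's condition on the normalized signals suffices for the parametric rate, uniformly over all such activity sequences.

For unrestricted activity levels the amplitudes do matter, but in only two possible ways. Either uniformly consistent separation is impossible, or the optimal rate of the crosstalk power drops from $T^{-1}$ to exactly $T^{-3/4}$. In the latter case the mean crosstalk amplitude keeps the parametric rate $T^{-1/2}$.

Several ingredients are borrowed. Our first contrast is a characteristic-function or kernel measure of dependence (Eriksson and Koivunen, 2003; Gretton et al., 2005), written in the four-point form discussed by Bergsma and Dassios (2014). Our second is the criterion of Pham and Cardoso (2001) with blocks of length one. We stabilize it by clipped pairwise comparisons, as in Audibert and Catoni (2011) and Baraud et al. (2017).

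The closest relative of the exponent $3/4$ is the estimation of a common mean from samples with unknown variances (Chierichetti et al., 2014). Our lower bound adapts the subset-of-signals construction, for which $T^{1/4}$ is a known critical size (Liang and Yuan, 2020; Compton and Valiant, 2024). Our combination of two statistics parallels the median–mode hybrids of Pensia et al. (2022). The new difficulty is that both the axes and the scale along each axis are unknown.

Section 2 defines the model and the loss, and Section 3 collects two tools. Slowly varying and arbitrary activity levels are treated in Sections 4 and 5. Section 6 gives examples.

## 2. Variance-Dependent BSS Model and Crosstalk

Fix $n\ge2$. We observe

$$x(t)=A\,\mathrm{diag}\{v(t)\}\,z(t),\qquad t=1,\dots,T,$$

where $A$ is an invertible $n\times n$ matrix. The vectors $z(t)$ are i.i.d. with independent components and law $\rho_z$. The sequence $V=(v(1),\dots,v(T))$ is deterministic, with positive entries. Random activity levels independent of $z$ are covered by conditioning.

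We use two sets of assumptions.

**(A)** Each $z_j$ has unit variance and an even, bounded density $f_j$.

**(B)** In addition to (A), each $f_j$ is non-increasing on $[0,\infty)$ and absolutely continuous, and $\int f_j'^2/f_j<\infty$.

Let $B$ be an invertible demixing matrix with outputs $y(t)=Bx(t)$. At time $t$, the share of the power of output $i$ that does not come from source $j$ is

$$\iota_{ij}(t)=1-\frac{(BA)_{ij}^2v_j(t)^2}{\sum_k(BA)_{ik}^2v_k(t)^2}.$$

The crosstalk power ($p=2$) and the crosstalk amplitude ($p=1$) are

$$L_p(B)=\min_\pi\frac1T\sum_{t=1}^T\sum_{i=1}^n\iota_{i\pi(i)}(t)^{p/2},$$

where $\pi$ runs over permutations. These losses are at most $n$. They need no convention for the scales of the sources, which is essential when $V$ is arbitrary. The minimax risks are

$$\mathcal R_p(T)=\inf_{\widehat B}\ \sup_{A,V}\ \mathrm E\,L_p(\widehat B),$$

where the estimator may depend on $\rho_z$.

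Throughout, $c$ and $K$ denote positive constants that may change from line to line. They depend on $n$ and $\rho_z$, and never on $T$, $A$ or $V$. Table 1 summarizes the results.

| activity levels | normalized signals | best worst-case $\mathrm E L_2$ | result |
|---|---|---|---|
| slowly varying | (A), at most one Gaussian | $\le K/T$ | Theorem 3 |
| any one known sequence | (B) | $\ge c/T$ | Proposition 4 |
| arbitrary | (B) | bounded away from $0$, or $\asymp T^{-3/4}$ | Theorem 5 |
| arbitrary | (B), Gaussian scale mixtures, at most one Gaussian | $\asymp T^{-3/4}$ | Theorem 6 |

Table 1: Rates of the crosstalk power

## 3. Normal Forms and a Maximal Inequality

Our losses and criteria are unchanged when the rows of $B$ are permuted or rescaled. We order the rows of $BA$ to maximize the absolute product of the diagonal entries, and rescale these entries to one. The result is called a *normal form* of $B$. It belongs to

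$$\mathcal C=\{C \text{ invertible}:\ C_{ii}=1,\ \kappa(C)\le1\},\qquad \kappa(C)=\max|C_{i_1i_2}C_{i_2i_3}\cdots C_{i_ki_1}|^{1/k},$$

where the maximum is over cycles of $k\ge2$ distinct indices.

For a positive vector $v$, put $C^v=(C_{ij}v_j/v_i)$. Then $\kappa(C^v)=\kappa(C)$, so $C^v\in\mathcal C$. We write

$$M_t=C^{v(t)},\qquad d(M)=\min\Big(1,\max_{i\ne j}|M_{ij}|\Big),\qquad q_p(C)=\frac1T\sum_td(M_t)^p .$$

The outputs of the normal form are $y_i(t)=v_i(t)\{M_tz(t)\}_i$. Directly from the definitions,

$$L_p(B)\le Kq_p(C),\qquad \kappa(C)\le d(M_t)\ \text{ for every }t. \tag{1}$$

**Lemma 1** *(a) For $\delta>0$, normalize the rows of every $M\in\mathcal C$ with $d(M)\ge\delta$ to unit length. The closure $\mathcal U_\delta$ of the resulting set is compact and contains no signed permutation matrix.*

*(b) Let $\mathcal T$ be a set of times and $p\in\{1,2\}$. Let $\bar d_t$ be the supremum of $d(M_t)$ over all $C\in\mathcal C$ with $\sum_{t\in\mathcal T}d(M_t)^p\le r$. Then $\sum_{t\in\mathcal T}\bar d_t^{\,p}\le n^2r$.*

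**Proof** (a) Every $U\in\mathcal U_\delta$ satisfies $\prod_i|U_{ii}|\ge\prod_i|U_{i\pi(i)}|$ for all $\pi$, and $|U_{ij}|\ge\delta|U_{ii}|$ for some $i\ne j$. A signed permutation with the first property is diagonal, so it lacks the second.

(b) We have

$$\bar d_t^{\,p}\le\sum_{i\ne j}\sup_C\min\{1,|C_{ij}|v_j(t)/v_i(t)\}^p.$$

For each pair $(i,j)$, the suprema for all $t$ are approached along one sequence, namely one that maximizes $|C_{ij}|$. Their sum over $t$ is therefore at most $r$. □

Part (b) is the reason that no logarithm appears in our rates, however many scales occur in $V$. We combine it with a standard localized chaining bound (compare Giné and Koltchinskii, 2006).

**Lemma 2** *Let $\xi_1,\dots,\xi_N$ be independent, and let $\mathcal F$ be a VC-subgraph class of index at most $K$ with a bounded envelope $F$. Put*

$$X=\sup_{f\in\mathcal F}\Big|\sum_k\{f(\xi_k)-\mathrm Ef(\xi_k)\}\Big|.$$

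*Then*

$$\mathrm EX^4\le K\,\mathrm E\Big\{\sum_kF(\xi_k)^2\Big\}^2. \tag{2}$$

*Suppose that $F$ and all $f$ are indicators, that $\sup_f\sum_k\mathrm Ef(\xi_k)\le a$, and that $\sum_k\mathrm EF(\xi_k)\le b$ with $b\ge1$. Then*

$$\|X\|_4\le K\{(ab)^{1/4}+b^{1/3}\}. \tag{3}$$

**Proof** Put $\hat s^2=\sup_f\sum_kf(\xi_k)^2$ and $\hat F^2=\sum_kF(\xi_k)^2$. For $\epsilon\le\hat F$, the vectors $(f(\xi_k))_k$ can be covered by $(K\hat F/\epsilon)^K$ Euclidean balls of radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Given the $\xi_k$, Dudley's entropy bound shows that the supremum of the Rademacher sums has $L^4$ norm at most

$$K\int_0^{\hat s}\{1+\log(\hat F/\epsilon)\}^{1/2}\,\mathrm d\epsilon\le2K(\hat s\hat F)^{1/2}.$$

Symmetrization gives $\mathrm EX^4\le K\mathrm E[\hat s^2\hat F^2]$, which implies (2).

For indicators, $\hat s^2\le a+X$ and $\mathrm E\hat F^4\le2b^2$. By the Cauchy–Schwarz inequality, $\|X\|_4^4\le K(a+\|X\|_4)b$, and (3) follows. □

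We apply this lemma with $\xi_t=(v(t),z(t))$, or with blocks of such pairs. Every set or subgraph that occurs is a Boolean combination of boundedly many polynomial inequalities of bounded degree. Its class therefore has a VC index bounded in terms of $n$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15–2.6.18). The classes have finite-dimensional Borel parametrizations, so measurability causes no difficulty.

## 4. Slowly Varying Activity Levels

### 4.1 Separation from Locally Normalized Outputs

Divide the record into blocks of length $m=n+7$, discarding an incomplete last block. Number the samples of a block by $1,\dots,m$. The last $n+3$ samples provide a local scale, and the first four measure dependence:

$$\sigma_i^2=\sum_{k=5}^my_i(k)^2,\qquad g_i(k,l)=\frac{\sigma_i^2}{\sigma_i^2+\{y_i(k)-y_i(l)\}^2},$$

$$a_i=g_i(1,3)+g_i(2,4)-g_i(1,4)-g_i(2,3),\qquad G=\sum_{i<j}a_ia_j .$$

Let $\widehat B$ be a measurably chosen invertible matrix at which the sum of $G$ over the blocks is within $1$ of its infimum. This estimator uses no knowledge of $\rho_z$ or $V$.

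**Theorem 3** *Assume (A) and that at most one $z_j$ is Gaussian. There are $\Lambda>1$ and $K$, depending only on $n$ and $\rho_z$, such that*

$$\mathrm E\,L_2(\widehat B)\le K/T$$

*for all $T$, all $A$, and all $V$ satisfying $\Lambda^{-1}\le v_j(t+1)/v_j(t)\le\Lambda$ for all $j$ and $t$.*

The activity levels may coincide, or they may drift apart exponentially fast. In either case the expected crosstalk summed over the whole record is bounded.

**Proof** For a block starting at time $t$, define its profile $w_{jk}=v_j(t+k-1)/v_j(t)$ and the $n\times m$ matrix $Z=(w_{jk}z_j(t+k-1))$. The block contributes $G(M_tZ)$ to the criterion. Put $\bar G(M,w)=\mathrm EG(MZ)$. Taking $\Lambda$ near one makes $w$ as close as we wish to the constant profile $\mathbf 1$. In particular, we may assume $1/2\le w_{jk}\le2$.

*Step 1: smoothness.* Let $Z^0$ consist of the last $n+3$ columns of $Z$, and put $\Gamma=\|Z\|_F/s_{\min}(Z^0)\ge1$, where $s_{\min}$ is the least singular value. We claim that $\Gamma^2$ is uniformly integrable over the profiles.

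Let $Z^k$ consist of $n+2$ columns of $Z^0$, not including column $k$ of $Z$. Let $D_{ik}$ be the distance from row $i$ of $Z^k$ to the span of its other rows. Since $s_{\min}(Z^0)^{-2}\le s_{\min}(Z^k)^{-2}\le\sum_iD_{ik}^{-2}$, we have

$$\Gamma^2\le\sum_{i,j,k}Z_{jk}^2D_{ik}^{-2}.$$

The two factors in each term are independent. Given the other rows, $D_{ik}$ is at least the length of an orthogonal projection of row $i$ onto a three-dimensional space. By the Cauchy–Binet formula, some $3\times3$ minor of this projection is bounded below. Conditioning on the remaining coordinates shows that the projected vector has density at most $K$. Hence $\mathrm ED_{ik}^{-5/2}\le K$, and the claim follows.

As a function of row $i$ of $M$, each $g_i(k,l)$ is a ratio $Q_1/Q_2$ of quadratic forms with $0\le Q_1\le Q_2$ and norms at most $K\|Z\|_F^2$. Their gradients are at most $K\|Z\|_FQ_2^{1/2}$. For rows of length at least $1/2$, we also have $Q_2\ge s_{\min}(Z^0)^2/4$. On that domain, the first and second derivatives of $G(MZ)$ in $M$ are therefore bounded by $K\Gamma$ and $K\Gamma^2$.

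By uniform integrability, $\bar G$ and its first two derivatives in $M$ are jointly continuous in $(M,w)$. Since $G$ is bounded, we also obtain

$$|G(MZ)-G(Z)|\le K\min\{1,\Gamma d(M)\},\qquad M\in\mathcal C. \tag{4}$$

*Step 2: curvature.* We show that, for $w$ near $\mathbf 1$,

$$\bar G(M,w)-\bar G(I,w)\ge c\,d(M)^2,\qquad M\in\mathcal C. \tag{5}$$

Let $\Delta_{ij}(s,u)$ be the joint characteristic function of $(Mz)_i$ and $(Mz)_j$ minus the product of the marginal ones. The function $\sigma^2/(\sigma^2+x^2)$ is the Fourier transform of $\mu_\sigma(\mathrm ds)=\frac\sigma2e^{-\sigma|s|}\mathrm ds$. Conditioning on $Z^0$ gives

$$\bar G(M,\mathbf 1)=4\sum_{i<j}\mathrm E\iint|\Delta_{ij}(s,u)|^2\mu_{\sigma_i}(\mathrm ds)\mu_{\sigma_j}(\mathrm du). \tag{6}$$

This vanishes exactly when the entries of $Mz$ are pairwise independent. If $M$ has unit rows, it is then orthogonal. Since at most one $z_j$ is Gaussian, it is a signed permutation (Comon, 1994, Theorem 11).

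Now let $M=I+E$ with $E$ off-diagonal, and let $\phi_j$ be the characteristic function of $z_j$. Uniformly on bounded sets,

$$\Delta_{ij}(s,u)=E_{ij}\,s\phi_i(s)\phi_j'(u)+E_{ji}\,u\phi_i'(s)\phi_j(u)+O(\|E\|^2).$$

The two coefficient functions are linearly independent. Indeed, dividing a non-trivial relation by $su$ and letting $s,u\to0$ shows that its coefficients are opposite. Dividing by $s$ alone and letting $s\to0$ then gives $\phi_j'(u)=-u\phi_j(u)$. The same holds for $\phi_i$, so both signals would be Gaussian.

The two functions remain independent on a large enough square. With probability at least $1/2$, all $\sigma_i$ lie in $[1/K,K]$ when $E$ is small. Thus (6) gives $\bar G(I+E,\mathbf 1)\ge c\|E\|^2$, and the Hessian in $E$ is positive definite at $(I,\mathbf 1)$.

For every diagonal sign matrix $\Sigma$, the symmetry of $z$ gives $\bar G(\Sigma M\Sigma,w)=\bar G(M,w)$. The gradient in $E$ therefore vanishes at $I$ for every profile. By Step 1, (5) holds when $d(M)\le\delta$ and $w$ is near $\mathbf 1$, for some $\delta>0$.

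On $\mathcal U_\delta$, the function $\bar G(\cdot,\mathbf 1)$ has a positive minimum by Lemma 1(a), while $\bar G(I,\mathbf 1)=0$. Uniform continuity gives (5) for $d(M)\ge\delta$ as well.

*Step 3: fluctuations.* Let $R(C)=\sum d(M_t)^2$, summed over the starting times of the blocks. For $r\ge1$, apply Lemma 2 to the functions $G(M_tZ)-G(Z)$ with $R(C)\le r$, and call the supremum $X_r$. By (4) and Lemma 1(b), they have a bounded envelope with $\sum\mathrm EF^2\le Kr$. Hence (2) gives $\mathrm EX_r^4\le Kr^2$.

Let $\widehat C$ be a normal form of $\widehat B$. On the event $r/2<R(\widehat C)\le r$, the definition of $\widehat B$ and (5) imply $cr/2\le1+X_r$. This event has probability at most $Kr^{-2}$. Summing over $r=2^k$ gives $\mathrm ER(\widehat C)\le K$. Finally, $TL_2(\widehat B)\le K\{R(\widehat C)+1\}$, because the profiles are bounded. □

### 4.2 A Lower Bound for Every Known Activity Sequence

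We write $\mathrm{hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over independent observations, and $\mathrm{hel}$ bounds the total variation distance. Finite Fisher information gives

$$\mathrm{hel}^2\{f_1,f_1(\cdot-a)\}\le Ka^2.$$

Both of our lower bounds use the mixing matrices $A_\theta=I+\theta e_1e_2^\top$.

**Proposition 4** *Assume (B). For every $V$ and every estimator, even one that knows $V$ and $\rho_z$,*

$$\sup_A\mathrm P\{L_2(\widehat B)\ge c/T\}\ge1/4.$$

**Proof** Choose $\theta$ with $\theta^2\sum_tv_2(t)^2/v_1(t)^2=\gamma\le1/4$. Given the other observed coordinates, replacing $A_0$ by $A_\theta$ shifts $x_1(t)/v_1(t)$ by $\theta z_2(t)v_2(t)/v_1(t)$. The two laws of the record thus have $\mathrm{hel}^2\le K\gamma$. For a small constant $\gamma$, their total variation distance is at most $1/2$.

It remains to show that no $B$ has $TL_2(B)<\gamma/8$ under both matrices. Suppose this holds under $A_0$. Scale the row $b$ assigned to source 1 so that $b_1=1$, and put $\eta_t^2=\sum_{j\ge2}b_j^2v_j(t)^2/v_1(t)^2$. The crosstalk of this row is $\eta_t^2/(1+\eta_t^2)$, so $\sum_t\eta_t^2\le\gamma/4$.

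Under $A_\theta$, the coefficient $b_2$ becomes $b_2+\theta$. By the triangle inequality, the corresponding numbers $\eta_t'$ satisfy $\gamma/4\le\sum_t\eta_t'^2\le1$. Source 1 still supplies at least half of the power at each time. Whichever source is assigned to this row, its crosstalk is at least $\eta_t'^2/2$. Hence $TL_2(B)\ge\gamma/8$. □

Under (B), with at most one Gaussian, all sufficiently slowly varying activity sequences are therefore equally difficult up to a constant factor, whether they are known or not.

## 5. Arbitrary Activity Levels

We now remove every restriction on $V$. The following condition will play a part.

**(C)** There is no pair $i\ne j$ and positive random variable $w$, independent of $z$, for which $z_i/(wz_j)$ has the standard Cauchy distribution.

**Theorem 5** *Under (B), exactly one of the following holds.*

*(i) $\liminf_{T\to\infty}\mathcal R_2(T)>0$.*

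*(ii) $\mathcal R_2(T)\asymp T^{-3/4}$ and $\mathcal R_1(T)\asymp T^{-1/2}$ as $T\to\infty$.*

*If (C) fails, then (i) holds.*

We call $z_j$ a Gaussian scale mixture if it is distributed as a standard normal variable times an independent variable $\omega_j>0$.

**Theorem 6** *Assume (B), that all $z_j$ are Gaussian scale mixtures, and that at most one is Gaussian. Then (ii) holds. The estimator of Section 5.2, with all invertible rational matrices as candidates, does not depend on $\rho_z$ and satisfies*

$$\sup_{A,V}\mathrm EL_2(\widehat B)\le KT^{-3/4},\qquad\sup_{A,V}\mathrm EL_1(\widehat B)\le KT^{-1/2}. \tag{7}$$

Assumption (B) is in force for the rest of this section.

### 5.1 The Lower Bounds

For constant $V$ we have $L_1\ge L_2^{1/2}$. Proposition 4 therefore gives $\mathcal R_1(T)\ge cT^{-1/2}$.

For $\mathcal R_2$, we make source 1 very quiet at a few times that cannot be recognized. Put $\delta=\gamma T^{-1/2}$ and $\alpha=\delta^{3/2}$. Let $v_j(t)=1$ for $j\ge2$. Independently for each $t$, let $v_1(t)=\delta$ with probability $\alpha$, and $v_1(t)=1$ otherwise. Then source 1 has density

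$$f^*=(1-\alpha)f_1+\alpha f^\delta,\qquad f^\delta(x)=f_1(x/\delta)/\delta.$$

Choose $x_0>0$ with $f_1\ge c$ on $[-x_0,x_0]$. The inequality $(\sqrt{a+b}-\sqrt a)^2\le\min(b,b^2/a)$ and Chebyshev's inequality give

$$\mathrm{hel}^2(f^*,f_1)\le2\alpha^2+K\alpha^2\int(f^\delta)^2+2\alpha\,\mathrm P(|z_1|>x_0/\delta)\le K(\alpha^2/\delta+\alpha\delta^2)\le K\delta^2 .$$

Consequently $\mathrm{hel}^2\{f^*,f^*(\cdot-a)\}\le K(\delta^2+a^2)$. Taking $a=\delta z_2(t)$, we see that the laws of the record under $A_0$ and $A_\delta$ have $\mathrm{hel}^2\le K\gamma^2$. Fix $\gamma$ so that their total variation distance is at most $1/2$.

Let $D=\mathrm{diag}(\delta,1,\dots,1)$. At the quiet times, the outputs are $BDz$ under $A_0$ and $BD(I+e_1e_2^\top)z$ under $A_\delta$. If the first matrix has small crosstalk, one of its rows is nearly parallel to $e_1$. The same row of the second matrix is then nearly parallel to $e_1+e_2$, and has crosstalk near $1/2$ or more.

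Thus every $B$ has crosstalk at least $c$ at the quiet times under one of the two hypotheses. For any estimator, this occurs with probability at least $1/4$ under one of them. With probability tending to one, there are at least $\alpha T/2$ quiet times. The worst-case risk is at least the average over $V$, so for large $T$,

$$\mathcal R_2(T)\ge c\alpha\ge cT^{-3/4}.$$

### 5.2 The Estimator

For $y(t)=Bx(t)$, define a logarithmic contrast and a sign statistic:

$$\ell_t(B)=\sum_i\log|y_i(t)|-\log|\det B|,$$

$$S(B)=\max_{i\ne j}\ \sup_{0<\lambda\le\infty}\Big|\frac1T\sum_t\mathrm{sgn}\{y_i(t)y_j(t)\}\,\mathbb 1\{|y_i(t)|\le\lambda|y_j(t)|\}\Big| .$$

Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, with $\tau=T^{1/12}$. We compare two matrices by the antisymmetric function

$$D(B,B')=\frac1T\sum_t[\ell_t(B)-\ell_t(B')]_\tau+T^{1/4}\{S(B)^2-S(B')^2\}.$$

Let $\mathcal B$ be a set of invertible rational matrices, the *candidates*, which may depend on the data. Almost surely, no candidate has a zero output. Put

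$$\Upsilon(B)=\sup_{B'\in\mathcal B}D(B,B').$$

The estimator $\widehat B$ is the first candidate, in a fixed enumeration, with $\Upsilon(\widehat B)\le\inf_{\mathcal B}\Upsilon+1/T$. If $\mathcal B$ is empty, we take $\widehat B=I$.

The two statistics have different roles. Roughly, the logarithmic contrast has mean of order $q_2$ but variance of order $q_1/T$. The sign statistic confines $q_1$ to order $T^{-1/2}$, which leaves $q_2$ of order $(q_1/T)^{1/2}=T^{-3/4}$.

### 5.3 Inequalities Uniform in the Activity Levels

Let $\bar S(C)$ be defined like $S(B)$, with each summand replaced by its expectation. By symmetry, $\bar S(I)=0$.

**Lemma 7** *Under (C), $q_1(C)\le K\{\bar S(C)+q_2(C)\}$ for all $C\in\mathcal C$ and all $V$.*

**Proof** Fix $i\ne j$. The ratio $z_i/z_j$ has the continuous even density $p(x)=\mathrm E[|z_j|f_i(xz_j)]$. It satisfies $p(0)>0$ and $x^2p(x)\to p_\infty:=f_j(0)\mathrm E|z_i|>0$ as $x\to\infty$. Put

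$$\Psi_\mu(M)=\mathrm E\big[\mathrm{sgn}\{(Mz)_i(Mz)_j\}\,\mathbb 1\{|(Mz)_i|\le\mu|(Mz)_j|\}\big].$$

The joint density $f=\prod_kf_k$ satisfies $\int(1+\|x\|)\|\nabla f\|<\infty$, since $\int|f_k'|=2f_k(0)$ and $\int|xf_k'|=1$. The density of $Mz$ is therefore differentiable in $M$ as an element of $L^1$. So $\Psi_\mu$ has a first-order expansion at $I$ with a remainder uniform in $\mu$.

Varying $M_{ij}$ alone shifts $z_i/z_j$, and varying $M_{ji}$ alone shifts $z_j/z_i$. The other off-diagonal derivatives vanish by symmetry. Hence, uniformly in $0<\mu\le\infty$,

$$\Psi_\mu(M)=2M_{ij}\{p(0)-p(\mu)\}+2M_{ji}\,\mu^2p(\mu)+o\{d(M)\}, \tag{8}$$

with limits taken at $\mu=\infty$.

The summand of $\bar S$ at time $t$ is $\Psi_{\mu_t}(M_t)$, where $\mu_t=\lambda v_j(t)/v_i(t)$. Let $\psi_t(\lambda)$ be its linear part in (8). We claim that, for every set $\mathcal T$ of times,

$$\sup_\lambda\Big|\sum_{t\in\mathcal T}\psi_t(\lambda)\Big|\ge c\sum_{t\in\mathcal T}m_t,\qquad m_t=|(M_t)_{ij}|+|(M_t)_{ji}|. \tag{9}$$

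If $C_{ij}C_{ji}\ge0$, take $\lambda=\infty$.

Otherwise, put $w_t=|C_{ij}/C_{ji}|^{1/2}v_j(t)/v_i(t)$ and reparametrize $\lambda$ by $\mu_t=xw_t$. Then $\psi_t=\pm2m_t\chi_x(w_t)$, with a sign independent of $t$, where

$$\chi_x(w)=\frac{w^2\{p(0)-(1+x^2)p(xw)\}}{1+w^2}\quad(0<x<\infty),\qquad\chi_\infty(w)=\frac{w^2p(0)-p_\infty}{1+w^2}.$$

Each $\chi_x$ extends continuously to $[0,\infty]$. The functional $\nu\mapsto\sup_x|\int\chi_x\,\mathrm d\nu|$ is thus lower semicontinuous on the compact set of probability measures on $[0,\infty]$. To prove (9), it suffices to show that it has no zero.

Suppose it vanishes at $\nu$. Then, for all $0<x<\infty$,

$$\int_{(0,\infty)}w\,p(xw)\,\frac{w\,\nu(\mathrm dw)}{1+w^2}=\frac{c_0}{1+x^2},\qquad c_0=p(0)\int_{[0,\infty]}\frac{w^2\,\nu(\mathrm dw)}{1+w^2}.$$

If $c_0=0$, then $\nu$ is the point mass at zero, and $\int\chi_\infty\,\mathrm d\nu=-p_\infty\ne0$. If $c_0>0$, the finite measure $w\,\nu(\mathrm dw)/(1+w^2)$ on $(0,\infty)$ is non-zero. Drawing $w$ from its normalization makes $z_i/(wz_j)$ standard Cauchy, contrary to (C). This proves (9).

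Apply (9) to $\mathcal T=\{t:d(M_t)\le\delta\}$, whose complement has at most $Tq_2/\delta^2$ elements. Summing over the pairs and using (8), we obtain

$$q_1\le K\{\bar S+\epsilon(\delta)q_1+q_2/\delta^2\},$$

where $\epsilon(\delta)\to0$ as $\delta\to0$. Choose $\delta$ with $K\epsilon(\delta)\le1/2$. □

We turn to the logarithmic contrast. Writing $M_i$ for row $i$ of $M$, we have $\ell_t(B)-\ell_t(A^{-1})=H(M_t,z(t))$, where $H=h+Y$ and

$$h(M)=\sum_i\log\|M_i\|-\log|\det M|,\qquad Y(M,z)=\sum_i\log\frac{|M_iz|}{\|M_i\|\,|z_i|}.$$

By Hadamard's inequality, $h\ge0$, with equality exactly for orthogonal rows.

For a unit vector $e$, the variable $e^\top z$ has unit variance and density at most $K$. Therefore

$$\mathrm P\{|\log|e^\top z||>u\}\le K\exp(-u). \tag{10}$$

In particular, $\mathrm E|Y|\le K_0$ for a constant $K_0$. Put

$$H'=\min(h,K_0+1)+Y,\qquad J(C)=\frac1T\sum_t\mathrm EH'(M_t,z).$$

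Then $H'\le H$ and $\mathrm EH'\ge\min(\mathrm EH,1)$.

**Lemma 8** *Under (C), there are positive constants $\kappa_0,c_1,K_1$ such that*

$$J(C)+K_1\bar S(C)^2\ge c_1q_2(C) \tag{11}$$

*for all $V$ and all $C\in\mathcal C$ with $\kappa(C)\le\kappa_0$. Under the assumptions of Theorem 6, condition (C) holds, and (11) holds for all $C\in\mathcal C$.*

**Proof** Let $U$ be uniform on $[-1,1]$. The even function $a\mapsto\mathrm E\log|U+a|$ has derivative $\frac12\log|(1+a)/(1-a)|$. This is positive for $a>0$ and at least $a$ on $(0,1)$. An even unimodal law is a scale mixture of centred uniform laws, so

$$\mathrm E\log|z_i+a|-\mathrm E\log|z_i|\ge c\min(1,a^2).$$

Apply this conditionally with $a=\sum_{k\ne i}M_{ik}z_k$. By symmetry, $|a|\ge|M_{ij}z_j|$ with probability at least $1/2$, given $z_j$. The permutation expansion of the determinant gives $|\det M|\le1+n!\,\kappa(M)^2$. Hence $\mathrm EH\ge c\,d(M)^2-K\kappa(M)^2$, and

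$$J\ge cq_2-K\kappa^2 .$$

By (1) and Lemma 7, $\kappa\le q_1\le K(\bar S+q_2)$. So either $\kappa\le2K\bar S$ or $\kappa\le2Kq_2$. If $\kappa\le\kappa_0$, it follows that

$$\kappa^2\le4K^2\bar S^2+2K\kappa_0q_2.$$

A small enough $\kappa_0$ gives (11).

Now consider Gaussian scale mixtures. The ratio $z_i/(wz_j)$ is a standard Cauchy variable times the independent factor $\omega_i/(w\omega_j)$. The logarithm of the absolute value of a Cauchy variable has characteristic function $1/\cosh(\pi s/2)$, which has no zeros. If the ratio is standard Cauchy, the factor must therefore equal one almost surely. By independence, $\omega_i$ and $\omega_j$ are then both constant, which is excluded. Thus (C) holds.

Conditioning on $\omega$ gives $\mathrm EH(M,z)=\mathrm E\,h\{M\,\mathrm{diag}(\omega)\}$. The right side is invariant under row scaling. With $h=\infty$ at singular matrices, it is lower semicontinuous on matrices with unit rows, by Fatou's lemma.

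If it vanishes at $U$, then $U$ is invertible and $\sum_jU_{ij}U_{kj}\omega_j^2=0$ almost surely for $i\ne k$. By independence, $U_{ij}U_{kj}=0$ for every non-constant $\omega_j$, and then also for the remaining index, if there is one. So $U$ is a signed permutation.

Lemma 1(a) now gives $\mathrm EH\ge c$ whenever $d(M)\ge\kappa_0$. If $\kappa(C)>\kappa_0$, this applies at every time by (1). Hence $J\ge c\ge cq_2$. □

### 5.4 Fluctuations and the Error Bound

Define

$$X(C)=\Big|\sum_t\big\{[H'(M_t,z(t))]_\tau-\mathrm E[H'(M_t,z)]_\tau\big\}\Big|.$$

**Lemma 9** *Clipping changes $\mathrm EH'$ by at most $K/T$. For every $\epsilon>0$, there is a constant $K_\epsilon$, independent of $T$ and $V$, such that*

$$\mathrm E\sup_{C\in\mathcal C}\{X(C)-\epsilon T^{3/4}q_1(C)\}_+\le K_\epsilon T^{1/4}.$$

**Proof** We first show that, for $M\in\mathcal C$ and $u>0$,

$$\mathrm P(|H'|>u)\le K\,d(M)\,\varphi(u),\qquad\varphi(u)=\frac1{e^{u/(2n)}-1}. \tag{12}$$

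If $d=d(M)$ is below a small constant, then $H'=H$ and $|\log|\det M||\le Kd$. Moreover, $(Mz)_i/z_i=1+\zeta_i$, where $\zeta_i=\sum_{j\ne i}M_{ij}z_j/z_i$. Away from zero, $\zeta_i$ has density at most $Kd/x^2$, because $f_i$ is bounded. Integrating over $|1+x|>e^u$ and over $|1+x|<e^{-u}$ gives

$$\mathrm P\{|\log|1+\zeta_i||>u\}\le Kd/(e^u-1).$$

The determinant term obeys the same bound, and a union bound proves (12). If $d$ is above that constant, (12) follows from (10). Integrating (12) over $u>\tau$ proves the assertion about clipping.

For $r\ge T^{1/2}$, let $X_r$ be the supremum of $X(C)$ over $Tq_1(C)\le r$. Let $\bar d_t$ be as in Lemma 1(b) with $p=1$. We use the representation

$$[H']_\tau=\int_0^\tau\big(\mathbb 1\{H'>u\}-\mathbb 1\{H'<-u\}\big)\,\mathrm du$$

and apply (3) at each level $u$. By (12), we may take $a=Kr\varphi(u)$.

To find an envelope, put $\Gamma_t=\max_{i,j}|z_j(t)/z_i(t)|\ge1$, so that $\mathrm P(\Gamma_t>x)\le K/x$. If $\bar d_t\Gamma_t\le c\min(u,1)$ with a small enough $c$, then $|H'(M_t,z(t))|\le u$ for all the matrices considered. By Lemma 1(b), we may take $b=Kr/\min(u,1)$.

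Minkowski's inequality now gives

$$\|X_r\|_4\le K\int_0^\tau\Big[r^{1/2}\Big\{\frac{\varphi(u)}{\min(u,1)}\Big\}^{1/4}+\Big\{\frac r{\min(u,1)}\Big\}^{1/3}\Big]\mathrm du\le K(r^{1/2}+\tau r^{1/3})\le Kr^{1/2},$$

since $\tau\le r^{1/6}$.

Finally, split $\mathcal C$ according to the size of $Tq_1(C)$ at the points $r_k=2^kT^{1/2}$. Using $(x-y)_+\le x^4/y^3$, we bound the expectation in the lemma by

$$\mathrm EX_{r_0}+\sum_{k\ge1}\frac{Kr_k^2}{(\epsilon T^{-1/4}r_{k-1})^3}\le K_\epsilon T^{1/4}.\qquad\square$$

**Proposition 10** *Assume (C). Suppose that, for all $A$ and $V$, the following holds with probability at least $1-K/T$: the set $\mathcal B$ contains all rational matrices in a neighbourhood of $A^{-1}$, and every candidate has a normal form satisfying (11). Then the estimator of Section 5.2 satisfies (7).*

**Proof** The losses are bounded, so we may take $T$ large and work on the stated event. Put $\Delta=\sup_B|S(B)-\bar S(C)|$. By (2), $\mathrm E\Delta^2\le K/T$. Also,

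$$S(B)^2-S(A^{-1})^2\ge\bar S(C)^2/2-2\Delta^2.$$

Using $H\ge H'$, Lemma 9 and (11), we obtain, for $B\in\mathcal B$,

$$D(B,A^{-1})\ge c_1q_2+\tfrac14T^{1/4}\bar S^2-X(C)/T-2T^{1/4}\Delta^2-K/T .$$

By completing the square and applying Lemma 7,

$$\tfrac14T^{1/4}\bar S^2\ge T^{-1/4}\bar S-T^{-3/4}\ge T^{-1/4}(cq_1-q_2)-T^{-3/4}.$$

Lemma 9, with a small $\epsilon$, then yields a random variable $W\ge0$ with $\mathrm EW\le KT^{-3/4}$ and

$$D(B,A^{-1})\ge c\{q_2(C)+T^{-1/4}q_1(C)\}-W,\qquad B\in\mathcal B. \tag{13}$$

By antisymmetry, $\Upsilon(A^{-1})\le W$. Almost surely, the true outputs are non-zero and their absolute ratios have no ties. Hence each $\ell_t$ is continuous at $A^{-1}$, and $S$ is constant near it. Approximating $A^{-1}$ by candidates gives

$$D(\widehat B,A^{-1})\le\Upsilon(\widehat B)\le\Upsilon(A^{-1})+1/T\le W+1/T.$$

Together with (13), this shows that $q_2+T^{-1/4}q_1\le K(W+1/T)$ at the estimate. Now (1) gives (7). □

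**Proof of Theorem 6** By Lemma 8, Proposition 10 applies with all invertible rational matrices as candidates. The lower bounds were proved in Section 5.1. □

### 5.5 From Consistency to the Optimal Rate

**Proof of Theorem 5** Suppose that $\liminf\mathcal R_2(T)=0$. We show that (C) holds and construct candidates as required in Proposition 10. With Section 5.1, this proves the theorem.

*Step 1: an observable distance.* For a stretch $\mathcal T$ of $N$ consecutive times, define

$$\mathrm{dis}_{\mathcal T}(B,B')=\min_{\pi,\ \varepsilon\in\{\pm1\}^n}\frac1N\sum_{t\in\mathcal T}\sum_i\mathbb 1\big\{\mathrm{sgn}(Bx(t))_i\ne\varepsilon_i\,\mathrm{sgn}(B'x(t))_{\pi(i)}\big\}.$$

This is a pseudometric. Let $\overline{\mathrm{dis}}_{\mathcal T}(B)$ be $\mathrm{dis}_{\mathcal T}(B,A^{-1})$ with the indicators replaced by their probabilities. Let $\Delta_{\mathcal T}$ be the supremum over $B$ of the absolute difference between the two. By (2), $\mathrm E\Delta_{\mathcal T}\le KN^{-1/2}$.

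The function $e\mapsto\mathrm P\{\mathrm{sgn}(e^\top z)\ne\mathrm{sgn}\,z_j\}$ is continuous on the unit sphere. It vanishes only at $e_j$, because the density of $z$ is positive near the origin. This has two consequences, both uniform in $N$, $A$ and $V$.

First, for every $\epsilon>0$ we have $\overline{\mathrm{dis}}_{\mathcal T}(B)\le\epsilon+K_\epsilon L_2(B)$, where the loss is computed on $\mathcal T$. Our supposition therefore provides, for every $\epsilon>0$, arbitrarily large $N$ and an estimator $\widetilde B_{\mathcal T}$ based on that stretch such that

$$\sup_{A,V}\mathrm E\{\mathrm{dis}_{\mathcal T}(\widetilde B_{\mathcal T},A^{-1})+\Delta_{\mathcal T}\}\le\epsilon. \tag{14}$$

Second, if $\overline{\mathrm{dis}}_{\mathcal T}(B)$ is small, then at some time the row-normalized matrix $M_t$ is near a signed permutation. By Lemma 1(a) and (1), for every $\kappa_0>0$ there is $\epsilon>0$ such that

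$$\overline{\mathrm{dis}}_{\mathcal T}(B)\le4\epsilon\quad\Longrightarrow\quad\kappa(C)\le\kappa_0. \tag{15}$$

*Step 2: condition (C).* Suppose that $z_i/(wz_j)$ is standard Cauchy. The centrally symmetric vector $(z_i,wz_j)$ then has a uniformly distributed angle. Choose activity levels i.i.d. in time, with $v_i=\xi$, $v_j=\xi w$ and all others equal to one. Here $\log\xi$ is uniform on $[-a,a]$ and independent of $(z,w)$.

As $a\to\infty$, the total variation distance between the law of $(s_i,s_j)$ and a rotation-invariant law tends to zero. Indeed, given $(z,w)$, the logarithm of the radius is uniform on a fixed shift of $[-a,a]$.

Let $O$ be the rotation by $45^\circ$ in the $(i,j)$ plane. For fixed $N$, the total variation distance between the laws of the stretch under $A=I$ and $A=O$ tends to zero. By (14) and the triangle inequality, under $A=I$ we have

$$\mathrm E\,\mathrm{dis}_{\mathcal T}(I,O^{-1})\le2\epsilon+o(1).$$

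The left side does not depend on $a$. The sign of $x_i$ disagrees with the sign of any coordinate of $\pm O^{-1}x$ with probability at least $1/4$. By the law of large numbers, the left side exceeds $1/5$ for large $N$. Taking $\epsilon<1/10$ gives a contradiction, so (C) holds.

*Step 3: the candidates.* Take $\kappa_0$ from Lemma 8, then $\epsilon$ from (15), and then a fixed $N$ from (14). Cut the record into $\lfloor T/N\rfloor$ disjoint stretches. Let $\mathcal B$ consist of the invertible rational matrices $B$ for which the average of $\mathrm{dis}_{\mathcal T}(B,\widetilde B_{\mathcal T})$ over the stretches is at most $2\epsilon$.

The stretches are independent. By Hoeffding's inequality, with probability at least $1-Ke^{-cT}$, the average of $\mathrm{dis}_{\mathcal T}(\widetilde B_{\mathcal T},A^{-1})+\Delta_{\mathcal T}$ is at most $2\epsilon$.

On this event, $\mathcal B$ contains all rational matrices near $A^{-1}$, since they produce the same signs as $A^{-1}$. For every $B\in\mathcal B$, the average of $\overline{\mathrm{dis}}_{\mathcal T}(B)$ is at most $4\epsilon$. Thus (15) applies on at least one stretch. One stretch suffices, because $\kappa(C)$ does not depend on time. By Lemma 8, every candidate satisfies (11), and Proposition 10 completes the proof. □

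## 6. Examples

The Laplace law, the logistic law and Student's laws with more than two degrees of freedom are Gaussian scale mixtures (Andrews and Mallows, 1974). After standardization they satisfy (B), so Theorem 6 applies to any combination of them. The next two examples mark the limits of the positive results.

**Example 1.** Let all $z_j$ have unit variance and density proportional to $\exp(-|x/s|^\beta)$, with a common $\beta>1/2$. Then (B) holds. For $0<\gamma\le1$, the function $u\mapsto\exp(-u^\gamma)$ is the Laplace transform of a positive random variable.

For $\beta<2$, this shows that $z_j$ is a non-Gaussian Gaussian scale mixture, so $\mathcal R_2(T)\asymp T^{-3/4}$.

For $\beta\ge2$, the same fact shows that the Gaussian law is a scale mixture of $z_j$. Then (C) fails. Within this family, uniformly consistent separation is therefore possible exactly when $\beta<2$. For sufficiently slowly varying activity levels, Theorem 3 gives the rate $1/T$ for every $\beta\ne2$.

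**Example 2.** The tolerance $\Lambda$ in Theorem 3 must depend on $\rho_z$. Take $0<a<1$ and $0<\epsilon<a^3$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put

$$f=(1+\epsilon)\sum_{k\ge0}(-\epsilon)^k\phi_{a^k}.$$

For $x>0$, the series for $-f'(x)$ alternates with decreasing terms. So $f$ is an even, bounded, unimodal density. The series telescopes to give

$$\frac{f(x)+\epsilon f(x/a)/a}{1+\epsilon}=\phi_1(x).$$

The density $f$ is not Gaussian, since a non-trivial scale mixture of Gaussians is not Gaussian. Yet independent activity levels with values $1$ and $a$ turn such signals into i.i.d. Gaussian sources, which cannot be separated. Rescaling to unit variance does not affect this, and $a$ can be arbitrarily close to one.

## 7. Conclusions

For symmetric normalized signals with bounded densities and at most one Gaussian, sufficiently slow changes of the activity levels permit crosstalk of order $1/T$, whatever their range or dependence. Under (B), knowing the activity levels would not improve this order. This confirms the conjecture of Kawanabe and Müller (2005) for coarse amplitudes and this class of signals.

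Abrupt changes do affect separation. Under (B), they either rule out uniform consistency or lead to the exact rate $T^{-3/4}$. The normalized signals alone determine which case occurs.

Several questions remain open. We have not treated skewed signals. We give sufficient conditions for each case of the dichotomy, but no explicit criterion that covers every law. The constants come partly from compactness arguments, so their growth with $n$ is unknown. Finally, both estimators are defined by global optimization, and we make no claim about their computational cost.
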